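# What Does Divergence Buy? Optimal Sampling Posteriors for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds for stochastic gradient descent (SGD) let examples be sampled from any data-dependent posterior, and charge for its KL divergence from uniform sampling. We determine how much optimization progress this divergence can buy. Consider smooth, strongly convex problems with $n$ examples, dimension $d$ and condition number $\kappa$. After $T\ge\kappa^2$ iterations, a budget of $K\le T$ nats reduces the optimal worst-case squared error by a factor of $\Theta(1+K/(\kappa\min\{n,d\}))$. For a fixed dataset, we find the trade-off between divergence and area under the learning curve, with its exact leading constant. This identifies an optimal utility function for adaptive sampling. When the gradient covariance is proportional to the Hessian and the step sizes decay slowly, that utility is the loss of an example minus its loss at the minimizer.

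## 1 Introduction

SGD need not sample its training examples uniformly. London [13] treats the distribution of the whole index sequence as a PAC-Bayesian posterior, and bounds the generalization error in terms of its KL divergence from the uniform prior. Zhou, Lei and Kabán [20, 21] extend this analysis to nonsmooth and pairwise problems. These bounds price a departure from uniform sampling, but they do not say what one gets in return. London's experiments suggest that favoring high-loss examples speeds up training, and he leaves the choice of sampling utility for future study. We ask the complementary question: *how fast can SGD converge on a given divergence budget, and how should the budget be spent?*

We first answer this question in the worst case over smooth, strongly convex objectives. The first $\kappa\min\{n,d\}$ nats buy only a constant factor. After that, the squared error is inversely proportional to the budget, until the budget reaches one nat per iteration. The upper and lower bounds match up to universal constants, and the lower bound allows any schedule of step sizes up to the inverse smoothness. Earlier work on example ordering [2, 3, 14, 18] concerns distributions whose divergence is linear in the number of iterations. To our knowledge, the optimal rate between that extreme and uniform sampling was unknown.

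We then fix the dataset and obtain the exact asymptotic trade-off from a Riccati equation. Its solution shows when loss-based exponential weighting is optimal, and that the loss must first be centered at the minimizer. Centering also makes the divergence logarithmic in the number of iterations.

## 2 Preliminaries

Given examples $z_1,\dots,z_n$, let $F_i(h)=F(h,z_i)$ denote the objective on the $i$th example, for $h\in\mathbb R^d$. Let $\bar F=\frac1n\sum_iF_i$ have minimizer $h^\star$, and define
$$\Delta(h)=\bar F(h)-\bar F(h^\star),\qquad \xi_i=\nabla F_i(h^\star).$$
From an initial hypothesis $h_0$ and indices $\theta=(i_1,\dots,i_T)$, SGD computes
$$h_t=h_{t-1}-\eta_t\nabla F_{i_t}(h_{t-1}).$$

**Definition 1 (Instance).** An *instance* consists of $\gamma$-strongly convex, $\sigma$-smooth functions $F_1,\dots,F_n$ and a point $h_0$, such that $\max_i\|\xi_i\|\le\lambda$ and $\|h_0-h^\star\|\le\lambda/\gamma$.

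The last two conditions follow from the $\lambda$-Lipschitz assumption in [13]. We write $\kappa=\sigma/\gamma$ and $r=\min\{n,d\}$. Step sizes lie in $[0,1/\sigma]$ and may depend on the instance, but not on $\theta$.

The prior $\mathbb P$ is uniform on $\{1,\dots,n\}^T$. A *posterior* $\mathbb Q$ is any distribution on this set, and may depend on the instance in any way. We write $\mathbb Q_t$ for the conditional law of $i_t$ given the earlier indices, and abbreviate $\mathrm{KL}(\mathbb Q)=D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)$.

For a bounded Lipschitz loss, step sizes $(\gamma t+\sigma)^{-1}$ and $T\ge n$, London's generalization bound [13, Corollary 1] has order $\sqrt{(\mathrm{KL}(\mathbb Q)+\ln(2/\delta))/n}$ at confidence $1-\delta$. It exceeds the range of the loss once $\mathrm{KL}(\mathbb Q)\ge n/2$.

### 2.1 Relationship to Example Ordering and Selection

Orderings that balance gradients attain rates of order $\tilde O(T^{-2})$ [2, 14], and there are lower bounds for arbitrary permutations with constant step sizes [3, 18]. Every distribution on concatenated permutations has divergence at least $(T/n)\ln(n^n/n!)=\Omega(T)$. These results therefore do not describe smaller budgets.

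Selecting examples with knowledge of a target hypothesis is studied in iterative machine teaching [11]. Subtracting a reference model's loss from the current loss is the reducible-loss criterion of Mindermann et al. [16]. Neither work constrains the divergence. Section 5 gives a condition under which an idealized form of this criterion is optimal among all posteriors.

## 3 Worst-Case Trade-off Bounds

For a budget $K\ge0$, define
$$\mathcal E(K)=\frac{\lambda^2}{\gamma^2T}\,\min\left\{1,\ \frac{\kappa r}{\min\{K,T\}}\right\},$$
with $\mathcal E(0)=\lambda^2/(\gamma^2T)$. In this section, $c$ and $C$ are positive universal constants. The proofs are in Appendix A.

Our first theorem provides one instance that is hard for all budgets and schedules at once.

**Theorem 1.** *Let $n,d\ge2$, $\kappa\ge2$ and $T\ge2\kappa$. There is an instance such that, for all step sizes in $[0,1/\sigma]$, every posterior $\mathbb Q$, and every convex combination $\bar h$ of $h_0,\dots,h_T$ with deterministic weights,*
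$$\mathbb E_{\mathbb Q}\|\bar h-h^\star\|^2\ge c\,\mathcal E(\mathrm{KL}(\mathbb Q)).$$

The last iterate attains this rate with a standard schedule.

**Theorem 2.** *Let $T\ge\kappa^2$ and $\eta_t=(\gamma t/3+\sigma)^{-1}$. For every instance and every $K\ge0$, there is a posterior with*
$$\mathrm{KL}(\mathbb Q)\le K\qquad\text{and}\qquad\mathbb E_{\mathbb Q}\|h_T-h^\star\|^2\le C\,\mathcal E(K).$$
*Each $i_t$ is marginally uniform. If $d\ge n$, the posterior can be chosen to depend only on $n,T,K$ and $\kappa$.*

Thus, for $n,d,\kappa\ge2$ and $T\ge\kappa^2$, the optimal worst-case error on budget $K$ is $\Theta(\mathcal E(K))$. The consequences for PAC-Bayes depend on the dimension. When $\kappa d\ll K\ll n\le T$, Theorem 2 gives a diverging speed-up while the penalty $\sqrt{K/n}$ vanishes. When $d\ge n$, no posterior with divergence $O(n)$ beats uniform sampling by more than a constant factor on the hard instance. This includes every posterior for which London's bound is non-vacuous.

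### 3.1 Tournament Sampling

To prove Theorem 2, we keep the partial sums of $\xi_{i_t}$ small while retaining most of the entropy of $\theta$. We combine Aden-Ali's Gaussian triplet walk [1], which builds on [12], with recursive halving, as used in kernel thinning [5]. The entropy of balanced signs has also been studied by Ercan [6]. Our additional step is to control divergence through the recursion: a kept sequence and a discarded sequence have the same law, so each carries at most half of their joint divergence.

> **Algorithm 1: Tournament Sampling**
>
> **Require:** Vectors $w_1,\dots,w_n$ of norm at most 1 with sum zero; budget $K\in(0,T]$.
>
> 1. Assign independent draws from $\mathbb P$ to the leaves of a complete binary tree of depth $J=\lceil\log_2T\rceil$.
> 2. For $j=J-1,\dots,0$, at each node of depth $j$:
>    - Let $(i'_t)$ and $(i''_t)$ be the children's sequences, and set $v_t=(w_{i'_t}-w_{i''_t})/2$.
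>    - Run the triplet walk on $(\sqrt{a_j}\,v_t)_{t\le T}$, where $a_j=\frac K{6T}(2/3)^j$. Multiply all its output signs by one independent fair sign, giving $(\varepsilon_t)$.
>    - Keep $i'_t$ if $\varepsilon_t=1$, and keep $i''_t$ otherwise.
> 3. **Return** the sequence at the root.

**Proposition 1.** *The output law $\mathbb Q$ of Algorithm 1 has uniform marginals and $\mathrm{KL}(\mathbb Q)\le K$. For every unit vector $e$ and every $t\le T$,*
$$\mathbb E_{\mathbb Q}\Big\langle e,\sum_{s\le t}w_{i_s}\Big\rangle^2\le\frac{217\,T}{K}.$$

## 4 The Exact Trade-off on a Fixed Dataset

We now fix an instance for which $\nabla\bar F$ is differentiable at $h^\star$, and let
$$H=\nabla^2\bar F(h^\star),\qquad\Sigma=\frac1n\sum_i\xi_i\xi_i^\top.$$
We score a posterior by the area under its learning curve,
$$A_T(\mathbb Q)=\sum_{t=1}^T\mathbb E_{\mathbb Q}\,\Delta(h_{t-1}).$$

**Definition 2 (Regular Schedule).** A nonincreasing sequence $\eta_t\in(0,1/\sigma]$ is *regular* if $\sum_t\eta_t^2<\infty$ and $\omega_t=\eta_{t+1}^{-1}-\eta_t^{-1}$ converges to some $\omega\in[0,2\gamma)$.

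London's schedule $(\gamma t+\sigma)^{-1}$ has $\omega=\gamma$. Schedules proportional to $t^{-p}$, for $1/2<p<1$, have $\omega=0$. Write $\Lambda_T=\sum_{t\le T}\eta_t$, which tends to infinity, and $H_\omega=H-\frac\omega2I\succ0$. For $\mu>0$, the Riccati equation
$$M\Sigma M+H_\omega M+MH_\omega=\mu H\tag{1}$$
has a unique positive definite solution $M_\mu$, because $-H_\omega$ is stable, $\Sigma\succeq0$ and $\mu H\succ0$ [10]. Proofs for this section are in Appendix B.

**Theorem 3.** *For every regular schedule and every $\mu>0$,*
$$\lim_{T\to\infty}\frac1{\Lambda_T}\min_{\mathbb Q}\big\{\mathrm{KL}(\mathbb Q)+\mu A_T(\mathbb Q)\big\}=\frac12\operatorname{tr}(\Sigma M_\mu).$$

The parameter $\mu$ is the exchange rate between optimization error and divergence. Since $\mathrm{KL}$ is convex and $A_T$ is linear in $\mathbb Q$, varying $\mu$ gives the supporting lines of the whole trade-off curve.

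The proof adapts the verification method of KL-regularized control [7, 19] to nonlinear dynamics with discrete noise. The posterior it constructs uses exponential weights, with utility $\langle M_\mu(h-h^\star),\xi_i\rangle$ to first order. For large budgets, the trade-off becomes a product law.

**Corollary 1.** *Suppose $\Sigma\succ0$, and let $\Phi=\operatorname{tr}\big[(\Sigma^{1/2}H\Sigma^{1/2})^{1/2}\big]$. As $T\to\infty$ and then $\mu\to\infty$, the minimizers in Theorem 3 satisfy*
$$\mathrm{KL}(\mathbb Q)\sim\frac{\sqrt\mu\,\Phi\Lambda_T}4,\qquad A_T(\mathbb Q)\sim\frac{\Phi\Lambda_T}{4\sqrt\mu},\qquad\text{so}\qquad\mathrm{KL}(\mathbb Q)\,A_T(\mathbb Q)\sim\frac{\Phi^2\Lambda_T^2}{16}.$$

## 5 Adaptive Sampling with a Centered Loss

If $M_\mu=\alpha I$, the optimal utility agrees to first order with $\alpha(F_i(h)-F_i(h^\star))$. This suggests the *centered sampler* with amplitude $\alpha>0$:
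$$\mathbb Q_t(i)\propto\exp\big(\alpha\,[F_i(h_{t-1})-F_i(h^\star)]\big).\tag{2}$$
It has the same exponential form as London's sampler, but it refreshes all weights and subtracts a per-example baseline. Proofs for this section are in Appendix C.

**Theorem 4.** *In the setting of Section 4, suppose $\Sigma\neq0$ and $\phi_1H\preceq\Sigma\preceq\phi_2H$, with $\phi_1\ge0$. The centered sampler satisfies*
$$A_T(\mathbb Q)\le\frac{(\operatorname{tr}\Sigma+o(1))\,\Lambda_T}{4\,(1-\frac\omega{2\gamma}+\alpha\phi_1)},\qquad\mathrm{KL}(\mathbb Q)\le\alpha^2\phi_2A_T(\mathbb Q)+o(\Lambda_T).$$
*For $\mu=2\alpha+\alpha^2\phi_2$, its cost $\mathrm{KL}+\mu A_T$ is within a factor*
$$\frac{1+\alpha\phi_2}{1-\frac\omega{2\gamma}+\alpha\phi_1}+o(1)$$
*of the minimum over all posteriors.*

In particular, the centered sampler is asymptotically optimal at every amplitude when $\Sigma\propto H$ and $\omega=0$. The case $\Sigma=H$ is the empirical analogue of Fisher's identity for a well-specified likelihood. In that case, London's schedule gives the factor $(2\alpha+2)/(2\alpha+1)$.

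### 5.1 Divergence Analysis

The divergence also has a finite-time bound, which needs no assumption on $H$ or $\Sigma$.

**Proposition 2.** *On every instance, the centered sampler with $\eta_t=(\gamma t+\sigma)^{-1}$ satisfies*
$$\mathrm{KL}(\mathbb Q)\le\frac{\alpha\lambda^2}{2\gamma}\Big(\kappa+(\kappa+1)^2\ln(1+T/\kappa)\Big).$$

For a fixed amplitude and $n\le T\le\mathrm{poly}(n)$, London's bound therefore remains $\tilde O(n^{-1/2})$. By comparison, the bound in [13, Theorem 5] is a sum of expected utilities, which grows linearly if those utilities stay away from zero.

Centering cannot be omitted from (2). Without it, $D_{\mathrm{KL}}(\mathbb Q_t\|\mathbb P_t)+\mu\Delta$ is a continuous, strictly positive function of $h_{t-1}$, unless all the values $F_i(h^\star)$ coincide. The iterates stay in a compact ball, so the total cost is then $\Omega(T)$.

## 6 Conclusions and Future Work

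We determined the optimal trade-off between sampling divergence and optimization error for strongly convex SGD, both in the worst case and asymptotically on a fixed dataset. These results count updates and divergence, and ignore the cost of computing the posterior. Except for the data-independent sampler in Theorem 2, our constructions use gradients or losses at $h^\star$. It remains to find out how well inexpensive reference models or stale weights can replace this information. Objectives that are not strongly convex are also open.

## A Proofs from Section 3

Write $x_t=h_t-h^\star$. We use two standard inequalities. The change of measure inequality [4] states that
$$\mathbb E_{\mathbb Q}X\le D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^X.\tag{3}$$
If $X$ is a function of independent variables, and changing the $t$th variable changes $X$ by at most $b_t$, then [15]
$$\ln\mathbb Ee^{-\beta X}\le-\beta\,\mathbb EX+\frac{\beta^2}8\sum_tb_t^2.\tag{4}$$

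**Lemma 1.** *For $x=h-h^\star$, $\eta\in[0,1/\sigma]$, any index $i$ and any vector $w$,*
$$\|x-\eta(\nabla F_i(h)-\xi_i)+\eta w\|^2\le\|(1-\gamma\eta)x+\eta w\|^2+\sigma\eta^3\|w\|^2.$$

*Proof.* Let $D=\nabla F_i(h)-\xi_i-\gamma x$. The function $F_i-\frac\gamma2\|\cdot\|^2$ is convex and $(\sigma-\gamma)$-smooth. Co-coercivity and $1-\gamma\eta\ge(\sigma-\gamma)/\sigma$ give $(1-\gamma\eta)\langle D,x\rangle\ge\|D\|^2/\sigma$. The difference between the first two squared norms is therefore
$$-2\eta(1-\gamma\eta)\langle D,x\rangle-2\eta^2\langle D,w\rangle+\eta^2\|D\|^2\le-\frac\eta\sigma\|D\|^2+2\eta^2\|D\|\|w\|\le\sigma\eta^3\|w\|^2.\qquad\square$$

Taking $w=0$ gives $\|x_t\|\le(1-\gamma\eta_t)\|x_{t-1}\|+\eta_t\lambda$. Hence, along every index sequence,
$$\|x_t\|\le\lambda/\gamma,\qquad\|\nabla F_i(h_t)\|\le(\kappa+1)\lambda.\tag{5}$$
Taking $w=-\xi_{i_t}$ and using $\sum_i\xi_i=0$ gives
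$$\mathbb E_{\mathbb P}\|x_t\|^2\le(1-\gamma\eta_t)\,\mathbb E_{\mathbb P}\|x_{t-1}\|^2+2\lambda^2\eta_t^2.\tag{6}$$

### A.1 Proof of Theorem 1

A jump in curvature can turn sampling fluctuations into bias, as in the lower bounds for shuffling [3, 9]. We use a cone to collect the fluctuations of many coordinates in a single coordinate. We then show that suppressing these fluctuations costs divergence in many separate time intervals.

**The instance.** By rescaling, assume $\gamma=\lambda=1$, so that $\eta_t\le1/\kappa\le1/2$. Let $m=\min\{r,\lfloor T/\kappa\rfloor\}\ge2$. Split the examples into $m$ groups whose sizes differ by at most one, and let $j(i)$ be the group of example $i$. The vector $p$ of group proportions satisfies
$$\frac1{2m}\le p_j\le\min\Big\{\frac2m,\frac23\Big\}.$$

Write $h=(v,y)$, where $v$ lies in the sum-zero subspace of $\mathbb R^m$ and $y\in\mathbb R$. This uses $m\le d$ dimensions. Any other coordinates start at zero and enter only through $\frac12\|h\|^2$. Set
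$$b=\kappa-\tfrac32,\qquad\epsilon=(2b)^{-1/2},\qquad\mathcal C=\{(v,y):\|v\|\le\epsilon y\},$$
and define
$$F_i(h)=\frac12\|h\|^2+\frac{\kappa-1}2\operatorname{dist}(h,\mathcal C)^2-\frac12\langle e_{j(i)}-p,v\rangle,\qquad h_0=(0,1).$$
Half the squared distance to a closed convex set is convex and 1-smooth. Thus each $F_i$ is 1-strongly convex and $\kappa$-smooth. Also $h^\star=0$ and $\|\xi_i\|\le1$.

For $y>0$, the distance term equals $\frac b2(\|v\|-\epsilon y)_+^2$. Put $u_t=2v_t$. The updates satisfy
$$u_t=(1-c_t\eta_t)u_{t-1}+\eta_t(e_{j(i_t)}-p),\qquad c_t\in[1,\kappa],\tag{7}$$
and
$$y_t\ge\Big(1-\frac32\eta_t\Big)y_{t-1}+\eta_tb\epsilon\|v_{t-1}\|\ge e^{-3\eta_t}y_{t-1}+\eta_t\sqrt{\frac\kappa{32m}}\,\|u_{t-1}\|_1.\tag{8}$$
Here we used $b\ge\kappa/4$, and $1-a\ge e^{-2a}$ on $[0,3/4]$. In particular, $y_t$ remains positive.

Set
$$K=\min\{\mathrm{KL}(\mathbb Q),T\},\qquad s=\frac1{500\sqrt{T(K+\kappa m)}}.$$
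It suffices to prove that, for every $N\le T$,
$$\mathbb E_{\mathbb Q}\,y_N\ge c\,s\sqrt{\kappa m}.\tag{9}$$
Indeed, (9) passes to convex combinations, and Jensen's inequality then bounds the squared error below by a constant times $\kappa m/(T(K+\kappa m))$. This quantity is at least $\mathcal E(K)/3$, since either $m=r$ or $\kappa m\ge T/2\ge K/2$.

Let $\tau_t=\sum_{t'\le t}\eta_{t'}$. If $\tau_N<3$, then $y_N\ge e^{-9}$ and (9) holds. Otherwise, define
$$W=\mathbb E_{\mathbb Q}\sum_{t\le N:\ \tau_t>\tau_N-3}\eta_t\|u_{t-1}\|_1.$$
By (8), $\mathbb E_{\mathbb Q}y_N\ge e^{-9}\sqrt{\kappa/(32m)}\,W$. It remains to show that $W\ge ms/864$.

**Blocks.** Fix $\ell\in(0,1/\kappa]$. Let $g_0<g_1<\cdots$ be the points in $[\tau_N-3,\tau_N)$ of a grid with spacing $\ell$ and an independent uniform shift. The $k$th *block* consists of the steps $t$ with $g_{k-1}<\tau_t\le g_k$. Define
$$Z_k=\sum_{t\in\text{block }k}\eta_t(e_{j(i_t)}-p).$$
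Let $\bar u(\tau)=u_{t-1}$ on $[\tau_{t-1},\tau_t)$. By (7),
$$\|Z_k\|_1\le\|\bar u(g_k)\|_1+\|\bar u(g_{k-1})\|_1+\kappa\sum_{t\in\text{block }k}\eta_t\|u_{t-1}\|_1.$$
Averaging over the shift turns a sum over grid points into $1/\ell$ times an integral. Therefore
$$\mathbb E_{\text{shift}}\,\mathbb E_{\mathbb Q}\sum_k\|Z_k\|_1\le(2/\ell+\kappa)W\le3W/\ell.\tag{10}$$

Call the sum of the step sizes in a set of steps its *mass*. There are at most $3/\ell$ blocks. Within each block, the steps after the first have mass at most $\ell$.

The steps with $\tau_t\in(\tau_N-\frac52,\tau_N-\frac12]$ have mass at least 1, and they belong to blocks for every choice of grid. Call a step *large* if $\eta_t>s$, and *small* otherwise. At least one of the two types has mass at least $1/2$ among these central steps.

**Case 1: the large steps have mass at least $1/2$.** Take $\ell=ms/28$, which is at most $1/\kappa$ because $T\ge\kappa m$. Consider a block of mass $L$. The coordinates of $Z_k$ sum to zero, so $\|Z_k\|_1=2\sum_j(Z_{k,j})_+$.

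If the first step has size at least $6\ell$, its size is at least $6L/7$. Its coordinate in $Z_k$ is then at least $(\frac67-\frac23)L$, and so $\|Z_k\|_1\ge L/4$.

Otherwise $L\le7\ell$, so $p_jL\le s/2$ for every $j$. A coordinate that receives large steps of total mass $a>s$ is then at least $a/2$.

In both situations, $\|Z_k\|_1$ is at least a quarter of the mass of the block's large steps. Hence $\sum_k\|Z_k\|_1\ge1/8$, and (10) gives $W\ge\ell/24=ms/672$.

**Case 2: the small steps have mass at least $1/2$.** Now $Ts\ge1/2$. This forces $K<T$, so $K=\mathrm{KL}(\mathbb Q)$. Take $\ell=48mTs^2$, which satisfies $s\le\ell\le1/\kappa$, and fix the shift.

Call a block *rich* if its small steps satisfy $\sum\eta_t^2\ge ms^2$. By Cauchy–Schwarz, the small steps in all other blocks have total mass at most
$$\sqrt{T\cdot(3/\ell)\cdot ms^2}=1/4.$$
The small steps in any one block have mass at most $2\ell$. The number $R$ of rich blocks therefore satisfies
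$$R\ge\frac1{8\ell},\qquad Rm\ge\frac1{384\,Ts^2}\ge648K.\tag{11}$$

In each rich block, choose a set $J_k$ of small steps with $ms^2\le\sum_{t\in J_k}\eta_t^2\le2ms^2$. Let $X=\sum_{k\text{ rich}}\|Z_k\|_1$. Work under $\mathbb P$, and condition on all indices outside the sets $J_k$.

Let $Y$ be the difference of two conditionally independent copies of $Z_{k,j}$. It is a sum of independent symmetric terms bounded by $s$, so
$$\nu:=\mathbb EY^2=2p_j(1-p_j)\sum_{t\in J_k}\eta_t^2\ge s^2/3,\qquad\mathbb EY^4\le3\nu^2+s^2\nu\le6\nu^2.$$
Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{\nu/6}$. Thus $\mathbb E|Z_{k,j}|\ge\frac12\mathbb E|Y|\ge s/9$, and the conditional mean of $X$ is at least $Rms/9$.

Changing $i_t$ changes $X$ by at most $2\eta_t$. Applying (4) and then removing the conditioning, we obtain
$$\ln\mathbb E_{\mathbb P}e^{-\beta X}\le-\beta Rms/9+\beta^2Rms^2\qquad(\beta>0).$$
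With $\beta=1/(18s)$, (3) and (11) yield
$$\mathbb E_{\mathbb Q}X\ge\frac{Rms}{18}-18sK\ge\frac{Rms}{36}\ge\frac{ms}{288\,\ell}.$$
This holds for every shift, so (10) gives $W\ge ms/864$. $\square$

### A.2 Proof of Proposition 1

**Lemma 2** ([1, Theorem 1, Lemma 6 and Algorithm 2]). *Fix vectors $v_1,\dots,v_T$ of norm at most 1. The triplet walk produces vectors $G_{t,1},G_{t,2},G_{t,3}$, each marginally standard Gaussian, and signs $\varepsilon_t=\sum_{k=1}^3\delta_{t,k}\in\{\pm1\}$, such that*
$$\sum_{s\le t}\varepsilon_sv_s=\sum_{k=1}^3G_{t,k}.$$
*Given the past, $\delta_{t,k}\in\{0,\pm1\}$ equals $\pm1$ with probability*
$$\tfrac13\min\big\{1,\exp(\mp\langle G_{t-1,k},v_t\rangle-\|v_t\|^2/2)\big\}.$$

Consider a node of depth $j$, condition on its children, and write $a=a_j$. Applying Lemma 2 to $\sqrt a\,v_t$ gives
$$\mathbb E\Big\langle e,\sum_{s\le t}\varepsilon_sv_s\Big\rangle^2\le9/a.$$
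Since $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz, the conditional mean of $\varepsilon_t$ has magnitude at most $\frac23\sqrt a\sum_k|\langle G_{t-1,k},v_t\rangle|$. Its expected square is at most $4a$.

A sign with mean $z$ has divergence at most $z^2$ from a fair sign. By the chain rule and convexity, the sign sequence has divergence at most $4aT$ from independent fair signs. The global sign flip preserves both bounds and makes the law symmetric. By induction up the tree, all index marginals are therefore uniform.

Let $K_j$ be the divergence of a sequence at depth $j$. The two children and the signs have joint divergence at most $2K_{j+1}+4a_jT$ from the uniform law. The map to the pair of kept and discarded sequences sends that uniform law to $\mathbb P\otimes\mathbb P$.

This map cannot increase divergence, and divergence from a product measure is at least the sum of the marginal divergences. The two marginals are equal by sign symmetry. Hence $K_j\le K_{j+1}+2a_jT$. Since $K_J=0$, we get $K_0\le2T\sum_ja_j\le K$.

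Finally, let $V_j$ be the second moment in the proposition for a sequence at depth $j$. Its partial sum is the average of two independent, centered partial sums, plus the conditionally centered term $\sum_{s\le t}\varepsilon_sv_s$. Thus $V_j\le V_{j+1}/2+9/a_j$. Since $V_J\le T$,
$$V_0\le1+\frac{54T}K\sum_{j\ge0}(3/4)^j\le\frac{217\,T}K.\qquad\square$$

### A.3 Proof of Theorem 2

Replace $K$ by $\min\{K,T\}$, and set $\eta_0=1/\sigma$. We have $\eta_T\le3/(\gamma T)$ and
$$1-\gamma\eta_t\le(1-\gamma\eta_t/3)^3=(\eta_t/\eta_{t-1})^3.\tag{12}$$
If $K\le\kappa r$, use $\mathbb Q=\mathbb P$. Dividing (6) by $\eta_t^3$ and summing gives
$$\mathbb E\|x_T\|^2\le\eta_T^3\big(\sigma^3\|x_0\|^2+2\lambda^2T/\eta_T\big)\le45\lambda^2/(\gamma^2T).$$

Now suppose $K>\kappa r$, and let $S_t=\sum_{s\le t}\xi_{i_s}$. If $d<n$, run Algorithm 1 with $w_i=\xi_i/\lambda$, and apply Proposition 1 to each coordinate. If $d\ge n$, use the data-independent vectors $w_i=e_i-\mathbf 1/n\in\mathbb R^n$. The matrix $\Xi$ with columns $\xi_i$ satisfies $\Xi w_i=\xi_i$, so we can apply Proposition 1 to each row of $\Xi$. In both cases,
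$$\mathbb E\|S_t\|^2\le B:=217\lambda^2rT/K.$$

As in the analysis of reshuffling in [17], we shift the iterate by the accumulated noise. Let $\tilde x_t=x_t+\eta_tS_t$, and observe that
$$(1-\gamma\eta_t)x_{t-1}+\eta_tS_{t-1}=(1-\gamma\eta_t)\tilde x_{t-1}+\gamma\eta_t\cdot\tfrac23\eta_{t-1}S_{t-1}.$$
Apply Lemma 1 with $w=S_{t-1}$. Convexity of the squared norm and $\frac23\eta_{t-1}\le\eta_t$ then give
$$\|\tilde x_t\|^2\le(1-\gamma\eta_t)\|\tilde x_{t-1}\|^2+2\sigma\eta_t^3\|S_{t-1}\|^2.$$
By (12), $\mathbb E\|\tilde x_T\|^2\le\eta_T^3(\sigma^3\|x_0\|^2+2\sigma TB)$. Consequently,
$$\mathbb E\|x_T\|^2\le2\mathbb E\|\tilde x_T\|^2+2\eta_T^2B\le\frac{54\kappa^3\lambda^2}{\gamma^2T^3}+\frac{126\kappa B}{\gamma^2T^2}.$$
Since $T\ge\kappa^2$ and $K\le T$, both terms are $O(\kappa r\lambda^2/(\gamma^2TK))$. $\square$

## B Proofs from Section 4

From here on, constants may depend on the instance, the schedule and the parameters $\mu,\alpha,\delta$. They do not depend on $t$, $T$ or the posterior. By (5), we need only consider $x=h-h^\star$ with $\|x\|\le\lambda/\gamma$. Write $g_i=\nabla F_i(h)$, and let $\mathbb E_i$ denote the uniform average over $i$.

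### B.1 A One-Step Expansion

Let $M\succ0$ satisfy
$$M\Sigma M+H_\omega M+MH_\omega\preceq\mu H,\tag{13}$$
and put $q(x)=\frac12x^\top Mx$. For $\rho>0$, choose a smooth, concave, nondecreasing function $\psi$ that is the identity on $[0,\rho]$ and constant on $[2\rho,\infty)$. Define $V=\psi\circ q$ and
$$U_t(i,x)=\frac{V(x)}{\eta_t}-\frac{V(x-\eta_tg_i)}{\eta_{t+1}},\qquad\Psi_t(x)=\ln\mathbb E_ie^{U_t(i,x)}+\frac{\eta_t}2\operatorname{tr}(\Sigma M).$$
The values $U_t(i_t,x_{t-1})$ telescope along every trajectory.

**Lemma 3.** *For every $\delta>0$, there are $\rho,C,t_0$ such that, for $t\ge t_0$,*
$$\Psi_t(x)\le(\mu+\delta)\Delta(h)+C\eta_t^2.$$
*If $M=M_\mu$ and $q(x)\le\rho$, then also $\Psi_t(x)\ge(\mu-\delta)\Delta(h)-C\eta_t^2$.*

*Proof.* Abbreviate $\psi'=\psi'(q(x))$. The function $V$ has bounded derivatives, $\nabla^2V(x)=M+O_\rho(\|x\|)$, and $g_i=\xi_i+O(\|x\|)$. Taylor's theorem gives
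$$U_t(i,x)=\psi'\langle Mx,g_i\rangle-\omega_tV(x)-\frac{\eta_t}2\xi_i^\top M\xi_i+O_\rho(\eta_t\|x\|+\eta_t^2).$$
The first term is $O(\|x\|)$ and the third is $O(\eta_t)$. Replacing the third term by its average therefore changes the log-average-exponential by $O(\eta_t\|x\|+\eta_t^2)$. Hence
$$\Psi_t(x)=\ln\mathbb E_ie^{\psi'\langle Mx,g_i\rangle}-\omega_tV(x)+O_\rho(\eta_t\|x\|+\eta_t^2).$$

The mean of $g_i$ is $Hx+o(\|x\|)$, and its covariance is $\Sigma+O(\|x\|)$. Moreover, $\psi'=0$ unless $q(x)\le2\rho$. Thus $\Psi_t(x)$ differs from
$$\psi'x^\top MHx+\tfrac12\psi'^2x^\top M\Sigma Mx-\omega V(x)\tag{14}$$
by at most
$$\big(e(\rho)+C|\omega_t-\omega|\big)\|x\|^2+C_\rho(\eta_t\|x\|+\eta_t^2),$$
where $e(\rho)\to0$ as $\rho\to0$.

Concavity gives $0\le\psi'\le1$ and $V\ge\psi'q$. By (13), expression (14) is at most $\frac\mu2\psi'x^\top Hx$. It equals $\frac\mu2x^\top Hx$ when $M=M_\mu$ and $q(x)\le\rho$.

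Finally, $\frac12x^\top Hx=\Delta(h)+o(\|x\|^2)$ and $\Delta(h)\ge\frac\gamma2\|x\|^2$. Choose $\rho$ small and $t_0$ large, and split the term $C_\rho\eta_t\|x\|$ by Young's inequality. The total error is then at most $\delta\Delta(h)+C\eta_t^2$. $\square$

### B.2 Proof of Theorem 3

Fix $0<\delta<\min\{1,\mu\}$.

**Lower bound.** We allow any $M$ satisfying (13). For any posterior, apply (3) to $U_t(\cdot,x_{t-1})$ conditionally on the past, and sum over $t_0\le t\le N<T$. Lemma 3, the chain rule and $\sum_t\eta_t^2<\infty$ give
$$-\frac{\mathbb E_{\mathbb Q}V(x_N)}{\eta_{N+1}}\le\mathrm{KL}(\mathbb Q)+(\mu+\delta)A_T(\mathbb Q)-\tfrac12\operatorname{tr}(\Sigma M)\Lambda_N+O(1).$$

Consider the indices $N<T$ with $\Lambda_N\ge(1-\delta)\Lambda_T$. Their values $\eta_{N+1}$ sum to at least $\delta\Lambda_T-1/\sigma$. Their values $\mathbb E_{\mathbb Q}V(x_N)$ sum to $O(A_T(\mathbb Q))$, since $V=O(\Delta)$. For large $T$, one of these indices therefore satisfies $\mathbb E_{\mathbb Q}V(x_N)/\eta_{N+1}\le\delta A_T(\mathbb Q)$. It follows that
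$$\mathrm{KL}(\mathbb Q)+(\mu+2\delta)A_T(\mathbb Q)\ge\tfrac{1-\delta}2\operatorname{tr}(\Sigma M)\Lambda_T-O(1).$$
The left side is at most $(1+2\delta/\mu)(\mathrm{KL}+\mu A_T)$. Letting $T\to\infty$ and then $\delta\to0$ proves
$$\liminf_{T\to\infty}\frac1{\Lambda_T}\min_{\mathbb Q}\{\mathrm{KL}+\mu A_T\}\ge\tfrac12\operatorname{tr}(\Sigma M).\tag{15}$$

**Upper bound.** Take $M=M_\mu$ and $t_1\ge t_0$. Let $\tilde{\mathbb Q}$ sample uniformly through time $t_1$, and afterwards use $\tilde{\mathbb Q}_t(i)\propto e^{U_t(i,x_{t-1})}$. Let $\mathcal G$ be the event that $q(x_t)\le\rho$ for all $t_1\le t\le T$.

Suppose $t>t_1$ and $q(x_{t-1})\le\rho$. Nonnegativity of divergence and Lemma 3 imply
$$\mathbb E_{\tilde{\mathbb Q}_t}U_t\ge\ln\mathbb E_ie^{U_t}\ge-C\eta_t.$$
Since $\eta_{t+1}\le\eta_t$, this gives $\mathbb E_{\tilde{\mathbb Q}_t}V(x_t)\le V(x_{t-1})+C\eta_t^2$. Stopping at the first $t\ge t_1$ with $q(x_t)>\rho$, we obtain
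$$\rho\,\tilde{\mathbb Q}(\mathcal G^c)\le\mathbb E_{\mathbb P}V(x_{t_1})+C\sum_{t>t_1}\eta_t^2.$$
By (6), the right side tends to zero as $t_1\to\infty$. Fix $t_1$, independently of $T$, so that $\tilde{\mathbb Q}(\mathcal G)\ge1/2$.

Set $\mathbb Q=\tilde{\mathbb Q}(\cdot\mid\mathcal G)$. On $\mathcal G$, telescoping and Lemma 3 give
$$\ln\frac{\mathbb Q(\theta)}{\mathbb P(\theta)}\le\ln2+\sum_{t=t_1+1}^T\big(U_t(i_t,x_{t-1})-\ln\mathbb E_ie^{U_t(i,x_{t-1})}\big)\le\tfrac12\operatorname{tr}(\Sigma M)\Lambda_T-(\mu-\delta)\sum_{t=1}^T\Delta(h_{t-1})+O(1).$$
Taking expectations yields $(1-\delta/\mu)(\mathrm{KL}+\mu A_T)\le\frac12\operatorname{tr}(\Sigma M)\Lambda_T+O(1)$. Let $T\to\infty$ and then $\delta\to0$. $\square$

### B.3 Proof of Corollary 1

The matrix $N=M_\mu/\sqrt\mu$ satisfies
$$N\Sigma N+(H_\omega N+NH_\omega)/\sqrt\mu=H.$$
Taking traces gives $\operatorname{tr}(N\Sigma N)\le\operatorname{tr}H$, so $N$ stays bounded. Each limit point as $\mu\to\infty$ is positive semidefinite and satisfies $(\Sigma^{1/2}N\Sigma^{1/2})^2=\Sigma^{1/2}H\Sigma^{1/2}$. Therefore
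$$J(\mu):=\tfrac12\operatorname{tr}(\Sigma M_\mu)\sim\tfrac12\sqrt\mu\,\Phi.$$

For a minimizer at $\mu$, applying Theorem 3 at $\mu$ and at $(1\pm\epsilon)\mu$ gives
$$\frac{J((1+\epsilon)\mu)-J(\mu)}{\epsilon\mu}-o(1)\le\frac{A_T}{\Lambda_T}\le\frac{J(\mu)-J((1-\epsilon)\mu)}{\epsilon\mu}+o(1).$$
Multiply by $\sqrt\mu$, and let $T\to\infty$, $\mu\to\infty$ and $\epsilon\to0$, in that order. Both bounds tend to $\Phi/4$. The claim for the divergence follows from $\mathrm{KL}/\Lambda_T=J(\mu)-\mu A_T/\Lambda_T+o(1)$. $\square$

## C Proofs from Section 5

Write $f_i=F_i(h)-F_i(h^\star)$. With $x=x_{t-1}$, strong convexity and the SGD update give
$$f_i+\frac\gamma2\|x\|^2\le\langle x,g_i\rangle,\qquad2\langle x,g_{i_t}\rangle=\frac{\|x_{t-1}\|^2-\|x_t\|^2}{\eta_t}+\eta_t\|g_{i_t}\|^2.\tag{16}$$

### C.1 Proof of Theorem 4

Exponential weighting by $\alpha f_i$ cannot decrease the mean of $f_i$. Thus $\mathbb E_{\mathbb Q_t}f_i\ge\Delta(h)$, and (16) gives $\mathbb E_{\mathbb Q_t}\langle x,g_i\rangle\ge\gamma\|x\|^2$. Expanding the update and using (5), we obtain
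$$\mathbb E\|x_t\|^2\le(1-2\gamma\eta_t)\mathbb E\|x_{t-1}\|^2+C\eta_t^2,$$
$$\mathbb E\|x_t\|^4\le(1-4\gamma\eta_t)\mathbb E\|x_{t-1}\|^4+C\eta_t^2\,\mathbb E\|x_{t-1}\|^2+C\eta_t^4.$$
We have $\eta_{t-1}/\eta_t=1+(\omega+o(1))\eta_t$ and $\omega<2\gamma$. Induction therefore gives $\mathbb E\|x_t\|^2=O(\eta_t)$ and $\mathbb E\|x_t\|^4=O(\eta_t^2)$.

Any bounded function that is $o(\|x\|^2)$ at zero has magnitude at most $\epsilon\|x\|^2+C_\epsilon\|x\|^4$, for every $\epsilon>0$. Its expectations along the trajectory thus sum to $o(\Lambda_T)$.

Since $f_i=\langle\xi_i,x\rangle+O(\|x\|^2)$, we have $n\mathbb Q_t(i)=1+\alpha\langle\xi_i,x\rangle+O(\|x\|^2)$. Consequently,
$$\mathbb E_{\mathbb Q_t}\langle x,g_i\rangle=x^\top(H+\alpha\Sigma)x+o(\|x\|^2),\qquad\mathbb E_{\mathbb Q_t}\|g_i\|^2=\operatorname{tr}\Sigma+O(\|x\|),$$
$$D_{\mathrm{KL}}(\mathbb Q_t\|\mathbb P_t)=\tfrac{\alpha^2}2x^\top\Sigma x+O(\|x\|^3).$$
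The last expansion proves the divergence bound, because $\Sigma\preceq\phi_2H$ and $x^\top Hx=2\Delta(h)+o(\|x\|^2)$.

Summing the identity in (16) by parts gives
$$2\sum_{t=1}^T\mathbb E\,x_{t-1}^\top(H_\omega+\alpha\Sigma)x_{t-1}=(\operatorname{tr}\Sigma+o(1))\Lambda_T.$$
As $H\succeq\gamma I$, we have $H_\omega+\alpha\Sigma\succeq(1-\frac\omega{2\gamma}+\alpha\phi_1)H$. This proves the bound on $A_T$.

For $\mu=2\alpha+\alpha^2\phi_2$, the sampler's cost is at most $2\alpha(1+\alpha\phi_2)A_T+o(\Lambda_T)$. The matrix $M=\alpha I$ satisfies (13), so by (15) the minimum cost is at least $(\frac\alpha2\operatorname{tr}\Sigma-o(1))\Lambda_T$. Dividing gives the stated factor. $\square$

### C.2 Proof of Proposition 2

By Jensen's inequality, $\ln\mathbb E_ie^{\alpha f_i}\ge\alpha\Delta(h)\ge0$. Hence
$$D_{\mathrm{KL}}(\mathbb Q_t\|\mathbb P_t)=\alpha\,\mathbb E_{\mathbb Q_t}f_i-\ln\mathbb E_ie^{\alpha f_i}\le\alpha\,\mathbb E_{\mathbb Q_t}f_i.$$
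The total divergence is thus at most $\alpha$ times the expected regret against $h^\star$, which telescopes as in [8]. With $\eta_0=1/\sigma$, we have $\eta_t^{-1}-\gamma=\eta_{t-1}^{-1}$, so (16) gives
$$f_{i_t}\le\frac{\|x_{t-1}\|^2}{2\eta_{t-1}}-\frac{\|x_t\|^2}{2\eta_t}+\frac{\eta_t}2\|g_{i_t}\|^2.$$
Sum over $t$, and apply (5) and $\sum_{t\le T}\eta_t\le\gamma^{-1}\ln(1+T/\kappa)$. $\square$
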